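# Complete Anti-Coordination Beyond Bipartite Networks: Average-Case Approximation under Uniform Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a planner who fixes the actions of some agents in an anti-coordination network game, so that iterated elimination of dominated strategies deactivates every edge. The network need not be bipartite, and any agent may be controlled. We assume that the agents' thresholds, the reciprocals of their payoff constants, are independent and uniform between zero and their degrees. The benchmark is the optimal control set for the realized constants. We give a randomized polynomial-time algorithm whose expected number of controlled agents is within a factor $O((\Delta/\delta)\log^9 n)$ of the expected optimum, where $n$ is the number of agents and $\Delta,\delta$ are the largest and smallest degrees. When controlling an agent costs its degree, the algorithm pays $O(\log^8 n)$ times the sum of the expected optimum and $n$, on every network. We also determine this sum, up to polylogarithmic factors, from two graph parameters: a distance from bipartiteness and a count of short random-walk loops. A constant factor in the degree-weighted guarantee would give a constant-factor approximation for Min-UnCut.

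## I. Introduction

In an anti-coordination game, an agent abandons its preferred action when enough of its neighbors take it [1]. If the preferred action is to skip a precaution against a disease, an edge whose endpoints both skip it remains open to transmission. Decentralized learning may leave many such edges. Eksin and Paarporn [2] asked how few agents must be controlled to remove them. Das and Eksin [3] studied the budgeted version, the maximum anti-coordination (MAC) problem, and proposed averaging over random payoff constants to obtain guarantees.

The analysis in [3] concerns dense bipartite networks, with control confined to one side. It also compares expected values of fixed control sets, although the optimal set of a MAC instance depends on the realized constants. This leaves a basic question. *Do random constants make it possible to compete with the realized optimum when the network has odd cycles and any agent may be controlled?*

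Here we answer this question for the goal of deactivating all edges, under uniformly distributed thresholds. For degree-weighted costs, we show on every graph that two parameters determine the expected optimum, up to polylogarithmic factors and an additive $n$ (Theorem 1). One measures the distance from bipartiteness. The other measures how quickly random walks close loops. We give an algorithm that attains this bound (Theorem 2). For unit costs its ratio is polylogarithmic whenever the degrees are within a polylogarithmic factor of one another. We then show that making the degree-weighted factor constant is as hard as approximating Min-UnCut within a constant (Theorem 3).

This work is closest to [2], [3] and to the literature on seeding cascades. The submodularity theorems of [4], [5], and the covering algorithms built on them [6], use as their benchmark a set chosen before the thresholds are drawn. With known thresholds, one-sided control of a bipartite network is a target set selection problem. For arbitrary thresholds that problem has no polylogarithmic approximation unless P = NP, even on cubic graphs [7], [8]. Algorithms for special thresholds and special graphs appear in [8], [9]. All of these cascades are monotone in the seed set, and ours is not. Influence along negative edges has been studied for voter dynamics [10]. We know of no earlier approximation guarantee for MAC on non-bipartite networks.

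The main difficulty is the lower bound on the optimum. A planner who sees the constants can also choose which agents end up taking each action, among exponentially many profiles. We show that this freedom has little value. A branching argument in the style of Kleitman and Winston [11] shows that a cheaply reachable profile is nearly a proper two-coloring. A potential argument, related to the edge count in [12], shows that it nearly maximizes the potential of the game. We then prove that these two requirements conflict. For this we use a domain decomposition suggested by the Imry–Ma argument [13], together with Räcke's theorem on cuts [14]. The live-edge representation of [4] connects the conflict to random walks.

## II. Network anti-coordination game

Let $G=(V,E)$ be a simple graph with $n\ge3$ vertices and no isolated vertex. Vertex $v$ has neighborhood $N(v)$ and degree $d_v\in[\delta,\Delta]$. For $S\subseteq V$, we write $d_S(v)=|N(v)\cap S|$ and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. The numbers of edges inside $S$ and leaving $S$ are $e(S)$ and $\partial S$. For a vector $b$, we write $b(S)=\sum_{v\in S}b_v$. All constants in $O(\cdot)$ are absolute.

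As in [3], agent $v$ chooses $a_v\in[0,1]$ and receives

$$u_v(a)=a_v\Big(1-c_v\sum_{w\in N(v)}a_w\Big).$$

We call $\theta_v=1/c_v$ its *threshold*. The following assumption holds throughout.

**Assumption 1.** The thresholds are independent, and $\theta_v$ is uniform on $(0,d_v]$.

This is the linear threshold law of [4]. Every realization is well-behaved in the sense of [3], that is, $c_v\ge1/d_v$. The law differs from that of [3], where $c_v$ itself is uniform and is less than one. We make no claim about that law and use no result of [3].

## III. Local learning dynamics

The agents of a control set $X\subseteq V$ play $0$ at all times. The others start undecided and update in rounds:

- agent $v$ plays $0$ if at least $\theta_v$ of its neighbors play $1$;
- agent $v$ plays $1$ if fewer than $\theta_v$ of its neighbors are undecided or play $1$;
- otherwise it remains undecided and plays an action in $(0,1)$.

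These are the dynamics of [2], [3]. Only $\lceil\theta_v\rceil$ matters. A rule that applies once applies forever, so the process converges within $n$ rounds. Its limit does not depend on the order in which decisions are passed to neighbors.

Let each vertex $v$ independently choose a uniformly random neighbor $\pi(v)$, its *pointer*. Following pointers from $v$ gives a simple random walk, up to the first repeated vertex. The next lemma adapts the live-edge argument of [4].

**Lemma 1.**

(a) *For fixed $X$, the limit of the dynamics has the following law. An agent plays $0$ or $1$ according as its pointer path first meets $X$ after an even or an odd number of steps. It is undecided if the path misses $X$.*

(b) *Let $H$ be a graph on $V$. Let $r_v\in\{1,2,\dots,\infty\}$ be independent, with $\mathbb P(r_v\le m)=q_vm$ for every $m$ up to the degree of $v$ in $H$. The* core *of $X$ is the largest subset of $V\setminus X$ in which every $v$ has at least $r_v$ neighbors in $H$.*

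*In a second version, $v$ points to each of its neighbors in $H$ with probability $q_v$, and otherwise points nowhere. The core is then the set of vertices whose pointer path continues forever without meeting $X$.*

*Suppose that $X$ grows by a rule that sees only the earlier cores and private coins. The sequence of cores has the same law in both versions. In the second version, given this sequence so far, the pointers of the current core are independent and uniform over neighbors in that core.*

The proof is in the Appendix.

## IV. Maximum anti-coordination problem

An edge is *inactive* if one of its endpoints plays $0$ in the limit. Let $f(X)$ count the inactive edges, and call $X$ *complete* if $f(X)=|E|$. In that case the set $Z$ of agents playing $0$ is a vertex cover. All other agents play $1$ and form an independent set $I$, which we call the *outcome* of $X$. For each realization of the thresholds, define

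$$\mathrm{OPT}=\min_{X\text{ complete}}|X|,\qquad \mathrm{OPT}_{\rm vol}=\min_{X\text{ complete}}\operatorname{vol}(X).$$

Thus $\mathrm{OPT}$ is the smallest budget at which MAC has value $|E|$.

**Example 1.** Take the path $v_1v_2v_3v_4$ with thresholds $1,2,1,1$. The set $\{v_1\}$ is complete and produces the profile $(0,1,0,1)$. The larger set $\{v_1,v_2\}$ leaves $v_3$ and $v_4$ undecided. Additional control can therefore be harmful.

## V. Average cost of complete anti-coordination

**Definition 1.** The *frustration* of $G$ is

$$\varphi=\min\{e(V\setminus I): I\text{ independent}\}.$$

Let $p_v$ be the probability that the first vertex repeated by a simple random walk from $v$ is $v$ itself. The *loop volume* of $G$ is

$$\tau=\sum_v d_vp_v .$$

The frustration is zero exactly on bipartite graphs. The number $p_v$ is also the probability that $v$ lies on a pointer cycle. Counting cycles of length two gives $\tau\ge n$.

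Next we state the main results.

**Theorem 1.** *Under Assumption 1, every graph satisfies*

$$\frac{\varphi+\tau}{O(\log^7n)}\;\le\;\mathbb E\,\mathrm{OPT}_{\rm vol}+n\;\le\;O(\log n)\,(\varphi+\tau).$$

**Theorem 2.** *Under Assumption 1, Algorithm 1 below runs in polynomial time and always returns a complete set $X$. On every graph,*

$$\mathbb E\operatorname{vol}(X)\le O(\log^8n)\,\big(\mathbb E\,\mathrm{OPT}_{\rm vol}+n\big),\qquad
\mathbb E|X|\le O\Big(\frac{\Delta}{\delta}\log^9n\Big)\,\mathbb E\,\mathrm{OPT}.$$

**Corollary 1.** *Let $G$ be regular with independence number $\alpha$, and let $\nu=\sum_vp_v$ be the expected number of vertices on pointer cycles. Under Assumption 1,*

$$\frac{n-2\alpha+\nu}{O(\log^8n)}\le\mathbb E\,\mathrm{OPT}\le O(\log n)\,(n-2\alpha+\nu).$$

For example, on $K_{m,m}$ the birthday estimate gives $\nu=\Theta(\sqrt m)$. Up to polylogarithmic factors, $\sqrt m$ controlled agents are then necessary and sufficient on average.

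**Theorem 3.** *Let $A$ be a constant. Suppose that, under Assumption 1, a randomized polynomial-time algorithm returns on every graph a complete set with $\mathbb E\operatorname{vol}(X)\le A(\mathbb E\,\mathrm{OPT}_{\rm vol}+n)$. Then Min-UnCut has a randomized polynomial-time $9A$-approximation.*

Min-UnCut asks for a two-coloring with the fewest monochromatic edges. Approximating it within any constant is NP-hard under the Unique Games Conjecture [15], and a recent preprint removes the conjecture [16]. Theorem 3 is proved in the Appendix.

### A. The control algorithm

**Algorithm 1.**

1. Find an independent set $I$ with $\mathbb E\,e(V\setminus I)\le O(\sqrt{\log n})\,\varphi+1$. Put $Z=V\setminus I$, and let $B$ be the graph of edges between $Z$ and $I$.
2. Set $X=\{v\in Z:\theta_v>d_I(v)\}$.
3. Repeat $\lceil3n\ln n\rceil$ times. Compute the set $U$ of agents that $X$ leaves undecided, and choose $v\in V$ uniformly. If $v\in U\cap Z$, run a simple random walk $v=w_0,w_1,\dots$ on $B[U]$ until a vertex repeats. Add $v$ to $X$ if the repeated vertex is $w_0$ or $w_1$.
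4. Add to $X$ all agents of $Z$ that are still undecided.

Step 1 ignores the thresholds. It uses the randomized $O(\sqrt{\log n})$-approximation for Min 2CNF Deletion [17], which is the problem of minimizing the number of violated clauses of a 2CNF formula. Let $z_v$ mean that $v\in I$. For each edge $uv$, take the clause $z_u\vee z_v$ once and the clause $\neg z_u\vee\neg z_v$ with multiplicity $n$. If two adjacent variables are true, making one of them false lowers the cost. So the optimum is $\varphi$, and any solution can be repaired into an independent set at no loss. Repetition makes the failure probability at most $n^{-2}$, which gives the bound in Step 1.

**Lemma 2.** *For every fixed independent set $I$, Steps 2–4 return a complete set with*

$$\mathbb E\operatorname{vol}(X)\le2e(V\setminus I)+O(\tau\log n).$$

*Proof.* Let $X_0$ be the set in Step 2. Its expected volume is $\sum_{v\in Z}d_Z(v)=2e(Z)$.

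Suppose $X_0\subseteq X\subseteq Z$. An uncontrolled $v\in Z$ has $\theta_v\le d_I(v)$, so it cannot play $1$ before some agent of $I$ plays $0$. An agent of $I$ cannot play $0$ before some agent of $Z$ plays $1$. Hence neither event ever occurs. The undecided set is therefore the core of $X$ in $B$, with

$$r_v=\begin{cases}\lceil\theta_v\rceil,&v\in I,\\ d_I(v)-\lceil\theta_v\rceil+1,&v\in Z\setminus X_0,\\ \infty,&v\in X_0.\end{cases}$$

Cores shrink as $X$ grows, so after Step 4 all of $Z$ plays $0$.

Lemma 1(b) applies with $q_v=1/d_v$. We may thus analyze Step 3 with the pointers $\pi$ of $G$, erasing those that have both ends in $Z$. Condition on the history before an iteration. For $v\in U\cap Z$, let $y_v$ be the conditional probability that $\pi(v)$ lies on a pointer cycle. This is also the probability that the walk test accepts $v$.

We first bound the cost. If $\pi(v)$ lies on a cycle, then either $v$ lies on it too, or the cycle does not use the pointer of $v$. The expected cost of one iteration is therefore

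$$\frac1n\,\mathbb E\sum_{v\in U\cap Z}d_vy_v\le\frac1n\sum_vd_v\Big(p_v+\sum_{w\in N(v)}\frac{p_w}{d_v}\Big)=\frac{2\tau}n .$$

We next bound the progress. Let $g(u,v)$ be the conditional probability that the path from $u$ visits $v$, with $g(u,u)=1$. For $u\in U\cap Z$, let $v$ be the first vertex of $Z$ on this path whose pointer lies on the cycle. Since the path alternates between $Z$ and $I$, no vertex before $v$ lies on the cycle. The path to $v$ and its continuation thus use different pointers, and their probabilities multiply. Summing over both parts gives

$$1\le\sum_{v\in U\cap Z}g(u,v)\,y_v .$$

Controlling $v$ removes $u$ from the core with probability $g(u,v)$. Each iteration therefore reduces $\mathbb E|U\cap Z|$ by a factor of $1-1/n$ or better. After Step 3 this expectation is at most $n^{-2}$, so Step 4 has expected cost at most one. ∎

### B. Constraints on the outcome

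We now study an arbitrary complete set, which may depend on all the thresholds. Let $\mu(Y)=e(Y)+e(V\setminus Y)$ count the monochromatic edges of the profile in which $Y$ plays $1$. Put $\xi_v=\theta_v-d_v/2$ and

$$\Phi(Y)=\xi(Y)-\tfrac12\mu(Y)=\theta(Y)-e(Y)-\tfrac12|E| .$$

**Lemma 3.** *If $X$ is complete with outcome $I$, then $\max_Y\Phi(Y)-\Phi(I)\le\operatorname{vol}(X)$.*

*Proof.* Start from any profile $Y$ and set the agents to their final actions one at a time. Take $X$ first, and then the others in the order in which they decided.

Adding $v$ to the current set raises $\Phi$ by $\theta_v$ minus the number of its neighbors in that set. A controlled agent therefore lowers $\Phi$ by at most $d_v$. An uncontrolled agent that ends at $0$ has at least $\theta_v$ neighbors already fixed at $1$. One that ends at $1$ has fewer than $\theta_v$ neighbors not yet fixed at $0$. Neither change lowers $\Phi$. ∎

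The second constraint is that the outcome has few monochromatic edges.

**Lemma 4.** *Let $X$ be any complete set, chosen as a function of the thresholds, and let $I$ be its outcome. Then*

$$\mathbb E\,\mu(I)\le O(\log^2n)\,\big(\mathbb E\operatorname{vol}(X)+n\big).$$

The proof is in the Appendix.

To show that the two constraints conflict, take independent variables $\eta_v$, uniform on $[-d_v/2,d_v/2]$, and define

$$M=\max_{S\subseteq V}\Big(\eta(S)-\tfrac12\partial S\Big).$$

**Lemma 5.** $\;\mathbb EM\ge\tau/(32\log_2 2n)$.

The proof is in the Appendix. The next lemma is the central step. It says that sets with a very small boundary miss a constant fraction of $\mathbb EM$, up to an additive $O(n)$, even if they are chosen with knowledge of $\eta$.

**Lemma 6.** *There are a function $R=R(\eta)\ge0$, a number $K=O(\log^{7/2}n)$ and absolute constants $C_1,C_2>0$ such that:*

(i) *with probability at least $1-n^{-2}$, every $S\subseteq V$ satisfies $\eta(S)\le R+K\,\partial S$;*

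(ii) $\mathbb EM\le C_1\,\mathbb E[M-R]+C_2n$.

We use the following single-commodity consequence of Räcke's decomposition theorem [14].

**Fact 1.** *Every connected graph $H$ on at most $n$ vertices has a laminar family $\mathcal L$ of vertex sets with this property. If $b(V(H))=0$ and $|b(A)|\le\partial_HA$ for all $A\in\mathcal L$, then $|b(S)|\le O(\log^3n)\,\partial_HS$ for all $S\subseteq V(H)$.*

*Proof of Lemma 6.* Write $\sigma(S)=(\sum_{v\in S}d_v^2)^{1/2}$. For a partition $\mathcal P$ of $V$, let $\partial\mathcal P$ count the edges between different parts. Let $\beta$ be a large absolute constant, fixed below. Choose $\mathcal P$ to maximize

$$\Sigma-\beta\,\partial\mathcal P,\qquad\text{where }\ \Sigma=\sum_{P\in\mathcal P}\sigma(P).$$

This choice does not depend on $\eta$. Comparison with the partition $\{V\}$ gives $\partial\mathcal P\le\Sigma/\beta$.

For $A\subseteq P\in\mathcal P$, let $\partial_PA$ count the edges between $A$ and $P\setminus A$. Splitting $P$ cannot improve the objective, and $a+b-\sqrt{a^2+b^2}\ge a/2$ for $0\le a\le b$. Hence

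$$\min\{\sigma(A),\sigma(P\setminus A)\}\le2\beta\,\partial_PA. \tag{1}$$

In particular, each $G[P]$ is connected. Define $R=\sum_P\eta(P)_+$, where $x_+=\max\{x,0\}$.

*Part (i).* On a part $P$, put $b_v=\eta_v-\eta(P)\,d_v^2/\sigma(P)^2$, so that $b(P)=0$. For $A\subseteq P$ and $\lambda=\sigma(A)^2/\sigma(P)^2$,

$$b(A)=(1-\lambda)\,\eta(A)-\lambda\,\eta(P\setminus A).$$

This is a sum of independent centered terms. Their squared ranges add up to $\lambda(1-\lambda)\sigma(P)^2$, which is at most $(2\beta\,\partial_PA)^2$ by (1). Hoeffding's inequality gives

$$\mathbb P\big(|b(A)|>4\beta\sqrt{\ln n}\;\partial_PA\big)\le2n^{-8}.$$

Apply Fact 1 to each $G[P]$. The laminar families contain at most $2n$ nonempty sets in total. With probability at least $1-n^{-2}$, we therefore have $|b(A)|\le K\,\partial_PA$ for all parts $P$ and all $A\subseteq P$. Then

$$\eta(A)=b(A)+\lambda\,\eta(P)\le K\,\partial_PA+\eta(P)_+ .$$

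Take $A=S\cap P$ and sum over the parts.

*Part (ii).* Let $M_P=\max_{A\subseteq P}\big(\eta(A)-\frac12\partial_PA\big)$. Taking a union of maximizers gives

$$M\ge\sum_PM_P-\tfrac12\partial\mathcal P. \tag{2}$$

The choices $A=\emptyset$ and $A=P$ show that $M_P\ge\eta(P)_+$. We also try $A=\{v\in P:\eta_v>0\}$. Define

$$F_P=\sum_{v\in P}\Big(|\eta_v|-\frac{d_v}4\Big),\qquad Q_P=\sum_{uv\in E(G[P])}\operatorname{sgn}(\eta_u\eta_v).$$

For this set $A$, we have $\eta(A)=\frac12\sum_{v\in P}|\eta_v|+\frac12\eta(P)$ and $\partial_PA=\frac12(e(P)-Q_P)$. Since $e(P)\le\frac12\operatorname{vol}(P)$, the three choices together give

$$M_P-\eta(P)_+\ge\tfrac12\big(F_P-|\eta(P)|\big)_+-\tfrac14|Q_P|. \tag{3}$$

The terms of $Q_P$ are centered and uncorrelated, so $\mathbb E|Q_P|\le\sqrt{e(P)}\le|P|$.

The vectors $(|\eta_v|-d_v/4,\ \eta_v)/d_v$ are independent, identically distributed, bounded and centered. Their covariance matrix is $\operatorname{diag}(1/48,1/12)$. By the Lindeberg central limit theorem, $(F_P,\eta(P))/\sigma(P)$ tends to a nondegenerate Gaussian vector as $\max_{v\in P}d_v/\sigma(P)\to0$. Hence there are absolute constants $\gamma,\varepsilon>0$ such that

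$$\tfrac12\,\mathbb E\big(F_P-|\eta(P)|\big)_+\ge\gamma\,\sigma(P)\qquad\text{whenever }\max_{v\in P}d_v\le\varepsilon\,\sigma(P).$$

Any other part has $\sigma(P)\le\max_{v\in P}d_v/\varepsilon\le(|P|+\partial P)/\varepsilon$, because $G$ is simple. These parts contribute at most $(n+2\,\partial\mathcal P)/\varepsilon$ to $\Sigma$. By (2) and (3),

$$\mathbb E[M-R]\ge\gamma\Sigma-\frac\gamma\varepsilon\,(n+2\,\partial\mathcal P)-\frac n4-\frac12\,\partial\mathcal P .$$

Fix $\beta=4/\varepsilon+1/\gamma$. Since $\partial\mathcal P\le\Sigma/\beta$, the right side is at least $\gamma\Sigma/2-O(n)$. Finally, $\mathbb ER\le\Sigma$ by the Cauchy–Schwarz inequality. Thus

$$\mathbb EM\le\mathbb E[M-R]+\Sigma\le(1+2/\gamma)\,\mathbb E[M-R]+O(n).\qquad ∎$$

### C. Proof of Theorem 1

The upper bound follows from Lemma 2, applied to an independent set that attains $\varphi$, and from $\tau\ge n$.

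For the lower bound, let $X^*$ attain $\mathrm{OPT}_{\rm vol}$, let $I^*$ be its outcome, and put $W=\mathbb E\,\mathrm{OPT}_{\rm vol}+n$. Since $I^*$ is independent, $\varphi\le\mu(I^*)$. Lemma 4 gives

$$\varphi\le\mathbb E\,\mu(I^*)\le O(\log^2n)\,W. \tag{4}$$

Fix an independent set $I_0$ that attains $\varphi$. Put $\eta_v=-\xi_v$ on $I_0$ and $\eta_v=\xi_v$ elsewhere. These variables have the law used in Lemmas 5 and 6.

Consider an edge that is not monochromatic under $I_0$. It is monochromatic under $I_0\triangle S$ exactly when it leaves $S$. Hence, for every $S$,

$$\xi(I_0\triangle S)=\xi(I_0)+\eta(S),\qquad|\mu(I_0\triangle S)-\partial S|\le\varphi .$$

Let $S^*=I^*\triangle I_0$. Then $\partial S^*\le2\mu(I^*)$, and

$$\max_Y\Phi(Y)\ge\xi(I_0)+M-\tfrac12\varphi,\qquad\Phi(I^*)\le\xi(I_0)+\eta(S^*).$$

Lemma 3 now yields

$$M-\eta(S^*)\le\operatorname{vol}(X^*)+\tfrac12\varphi .$$

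We always have $\eta(S^*)\le|E|\le n^2$. Lemma 6(i) therefore gives $\mathbb E\,\eta(S^*)\le\mathbb ER+2K\,\mathbb E\mu(I^*)+1$. Together with (4), this shows that

$$\mathbb E[M-R]\le O(\log^{11/2}n)\,W .$$

By Lemma 6(ii), $\mathbb EM$ obeys a bound of the same order. Lemma 5 gives $\tau\le O(\log^{13/2}n)\,W$, and adding (4) finishes the proof. ∎

### D. Performance guarantees

For unit costs we need one more bound, whose proof is in the Appendix.

**Lemma 7.** $\;n\le2\Delta\,(2+\ln n)\,\mathbb E\,\mathrm{OPT}$.

*Proof of Theorem 2.* Step 1 takes polynomial time. Step 3 runs the dynamics $O(n\log n)$ times, and each walk has at most $n$ steps. By Lemma 2, the output is complete and $\mathbb E\operatorname{vol}(X)\le O(\log n)(\varphi+\tau)$. Theorem 1 gives the first guarantee. The second follows from $|X|\le\operatorname{vol}(X)/\delta$, from $\mathrm{OPT}_{\rm vol}\le\Delta\,\mathrm{OPT}$, and from Lemma 7. ∎

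*Proof of Corollary 1.* On a $d$-regular graph, $\varphi=d(n/2-\alpha)$, $\tau=d\nu$ and $\mathrm{OPT}_{\rm vol}=d\,\mathrm{OPT}$. Apply Theorem 1 and Lemma 7. ∎

Lemma 1 also gives a guarantee for a fixed budget, with no condition on the degrees. Its benchmark is weaker: it is the best set chosen before the thresholds are drawn.

**Proposition 1.** *Let $h(X)$ be the expected volume of the decided agents. Let $X_r$ be obtained by $r$ steps of greedy maximization of $h$. Under Assumption 1, on every graph,*

$$\mathbb Ef(X_r)\ge\frac{1-1/e}{4}\,\max_{|X|=r}\mathbb Ef(X).$$

*Proof.* By Lemma 1(a), $h$ is an average of coverage functions, so it is monotone and submodular. Thus $h(X_r)\ge(1-1/e)\max_{|X|=r}h(X)$ by [18].

An agent $v$ plays $1$ only if it points to an agent whose path reaches $X$ in an even number of steps without using $v$. Hence

$$d_v\,\mathbb P(v\text{ plays }1)\le\sum_{u\in N(v)}\mathbb P(u\text{ plays }0).$$

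Summing over $v$ shows that the agents playing $0$ have expected volume at least $h(X)/2$. They cover at least half that many edges, so $h(X)/4\le\mathbb Ef(X)\le h(X)$. ∎

## VI. Conclusion

We studied the cost of deactivating all edges under uniformly random thresholds, without assuming that the network is bipartite or that control is one-sided. For degree-weighted costs, frustration and loop volume determine the expected optimum up to polylogarithmic factors and an additive $n$. An algorithm that picks its target profile before seeing the constants attains the same accuracy.

We did not optimize the logarithmic exponents. We do not know whether the additive $n$, or the factor $\Delta/\delta$ for unit costs, can be removed. Competing with the realized optimum when only part of the network can be deactivated also remains open.

## VII. Appendix

### A. Proof of Lemma 1

We begin with (b). Keep a queue of vertices known to lie outside the core, and delete them one at a time by a fixed rule. Initially the queue holds $X$. It also holds the vertices whose $r_v$ exceeds their degree in the first version, and those without a pointer in the second. These sets have the same law.

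Consider a vertex $v$ that has not entered the queue and has $m$ undeleted neighbors. Inductively, $r_v$ is uniform on $\{1,\dots,m\}$ in the first version, and its pointer is uniform on those neighbors in the second. These variables are conditionally independent across vertices.

Deleting one of the $m$ neighbors sends $v$ to the queue with probability $1/m$ in both versions. Otherwise the same description holds with $m-1$. When the queue is empty, the remaining vertices form the core. Adding a core vertex to $X$ just puts it in the queue. This proves (b).

For (a), let the queue hold decided agents. Suppose that $v$ is undecided after $a$ neighbors playing $1$ and $b$ neighbors playing $0$ have been processed. Then $\lceil\theta_v\rceil$ is uniform on the $m=d_v-a-b$ values $a+1,\dots,d_v-b$.

The next processed neighbor tests the lowest value if it plays $1$, and the highest value if it plays $0$. With probability $1/m$, agent $v$ takes the opposite action. This is also the conditional probability that $v$ points to that neighbor. ∎

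### B. Proof of Lemma 4

Fix a power of two $D$ with $1\le D\le n$, and let $H=\{v:d_v\ge D\}$. For an independent set $J\subseteq H$, define

$$O_J=(H\setminus J)\cup N(J),\qquad y_v(J)=\frac{|N(v)\setminus O_J|}{d_v}.$$

For $A\subseteq H\setminus J$, call $(A,J)$ *feasible* if $\theta_v\le d_v\,y_v(J)$ for every $v\in H\setminus(A\cup J)$. This event has probability $\prod_{v\in H\setminus(A\cup J)}y_v(J)$.

The pair $(X\cap H,\ I\cap H)$ is feasible. Indeed, the set $O_{I\cap H}$ is disjoint from $I$, and every uncontrolled $v\notin I$ has $\theta_v\le d_I(v)$.

Let $\psi(y)=ye^{1-y}$, so that $\psi(y)\le\min\{1,ey\}$ on $[0,1]$. We claim that, for each fixed $A\subseteq H$,

$$\sum_{J}\ \prod_{v\in H\setminus(A\cup J)}\psi\big(y_v(J)\big)\le e\,n^{6n/D}, \tag{5}$$

where $J$ ranges over the independent subsets of $H\setminus A$.

Generate these subsets by branching, starting from $L=V\setminus A$. While $L\cap H\neq\emptyset$, take its first vertex $v$ and let $j=d_L(v)$. There are two branches.

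- Put $v$ in $J$. Remove $v$ and its $j$ neighbors from $L$, and give the branch weight $1$.
- Exclude $v$ from $J$. Remove $v$ from $L$, and give the branch weight $\min\{1,ej/D\}$.

A vertex $v\in L$ has no neighbor already placed in $J$. All its neighbors outside $L$ therefore belong to $O_J$, and $y_v(J)\le j/D$. So the weight of the second branch bounds the factor of $v$ in (5). All remaining factors are at most one.

We have

$$n^{-6j/D}+\min\{1,ej/D\}\le1+1/n .$$

For $j/D\ge1/6$, the first term is at most $1/n$. For $z=j/D<1/6$, use $n^{-6z}\le e^{-6z}\le1-6(1-1/e)z\le1-ez$. By induction on $|L|$, the total weight of the leaves below a state $L$ is at most $\big((1+1/n)\,n^{6/D}\big)^{|L|}$. This proves (5).

Now define

$$\Xi_D=\sum_{(A,J)\text{ feasible}}n^{-|A|}\exp\Big(\sum_{v\in H\setminus(A\cup J)}\big(1-y_v(J)\big)\Big).$$

By (5) and $\sum_An^{-|A|}\le e$, we have $\mathbb E\,\Xi_D\le e^2n^{6n/D}$. Jensen's inequality gives $\mathbb E\ln\Xi_D\le2+6n(\ln n)/D$.

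Put $Z=V\setminus I$ and keep only the term $(X\cap H,\ I\cap H)$ of $\Xi_D$. In that term, $1-y_v\ge d_{Z\cap H}(v)/d_v$. Each controlled vertex adds at most one to the sum below, so

$$\sum_{v\in Z\cap H}\frac{d_{Z\cap H}(v)}{d_v}\le(1+\ln n)\,|X\cap H|+\ln\Xi_D .$$

An edge inside $Z$ whose smaller endpoint degree lies in $[D,2D)$ contributes at least $1/(2D)$ to the left side. Multiply by $2D$ and sum over $D$. Since $\sum_{D\le d_v}2D\le4d_v$, we obtain

$$\mathbb E\,e(Z)\le4(1+\ln n)\,\mathbb E\operatorname{vol}(X)+O(n\log^2n).$$

Finally, $\mu(I)=e(Z)$ because $I$ is independent. ∎

### C. Proof of Lemma 5

Let $w_0,w_1,\dots$ be a simple random walk from any vertex. Let $T_i$ be the first time $j>i$ at which $w_j\in\{w_i,\dots,w_{j-1}\}$. We first show that

$$\mathbb E\sum_{i<T_0}p_{w_i}\le2\log_2 2n. \tag{6}$$

Call $i$ a *start* if $w_{T_i}=w_i$. The event $\{i<T_0\}$ is determined by $w_0,\dots,w_i$. By the Markov property, the left side of (6) is the expected number of starts before $T_0$. Call a start $i$ *good* if the next start is at least $(i+T_i)/2$.

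Condition on $w_0,\dots,w_i$ and on $i$ being a start. The two orientations of the loop $w_i,\dots,w_{T_i}$ are equally likely, because each has probability $\prod_v1/d_v$ over its vertices. The orientation is independent of the later steps.

The next start is the index $i'\in[i+1,T_{i+1})$ with $w_{i'}=w_{T_{i+1}}$. Reversing the loop changes neither $T_{i+1}$ nor $w_{T_{i+1}}$. If $i'\ge T_i$, both orientations make $i$ good. Otherwise reversal replaces $i'$ by $i+T_i-i'$, so at least one orientation makes $i$ good. A start is therefore good with conditional probability at least $1/2$.

Since $T_i\ge T_0$, the distance to $T_0$ at least halves from each good start to the next. As $T_0\le n$, there are at most $\log_2 2n$ good starts before $T_0$. This proves (6).

Put $s_v=d_v/2-\eta_v$, which is uniform on $[0,d_v]$. Then $\eta(S)-\frac12\partial S=e(S)-s(S)$. Let $x_v=p_v/(8\log_2 2n)$, and let $U$ be the largest set in which every $v$ satisfies

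$$s_v<(1-x_v)\,d_U(v).$$

This is a core as in Lemma 1(b), with $X=\emptyset$ and $q_v=(1-x_v)/d_v$. In the pointer version, a vertex lies outside $U$ only if its path reaches a vertex without a pointer. By (6) and a union bound, this has probability at most $1/4$. Thus $\mathbb P(u,v\in U)\ge1/2$ for all $u,v$.

For fixed $S$, the event $\{U=S\}$ consists of the displayed inequalities on $S$ and a condition on the variables outside $S$. Given $U$, each $s_v$ with $v\in U$ is therefore uniform on $[0,(1-x_v)d_U(v))$. Hence

$$\mathbb EM\ge\mathbb E\big[e(U)-s(U)\big]=\frac12\,\mathbb E\sum_{v\in U}x_v\,d_U(v)\ge\frac14\sum_vx_vd_v=\frac{\tau}{32\log_2 2n}.\qquad ∎$$

### D. Proof of Lemma 7

Let $\Lambda=\sum_{uv\in E}1/(d_ud_v)$, so that $\Lambda\ge n/(2\Delta)$. Fix $X$, and let $\Pi$ be the transition matrix of the simple random walk restricted to $V\setminus X$.

A complete set leaves no agent undecided. By Lemma 1(a) and the matrix-tree theorem, the probability that no agent is undecided is $\det(\mathrm{Id}-\Pi)$. If $\Pi$ has spectral radius one, this determinant is zero. Otherwise,

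$$\det(\mathrm{Id}-\Pi)=\exp\Big(-\sum_{k\ge1}\frac{\operatorname{tr}\Pi^k}{k}\Big)\le\exp\Big(-\tfrac12\operatorname{tr}\Pi^2\Big)\le e^{|X|-\Lambda}.$$

The last step holds because the edges at any one vertex contribute at most one to $\Lambda$.

The variable $\sum_{X\text{ complete}}(en)^{-|X|}$ thus has mean at most $e^{1-\Lambda}$, and it is at least $(en)^{-\mathrm{OPT}}$. Jensen's inequality gives $(1+\ln n)\,\mathbb E\,\mathrm{OPT}\ge\Lambda-1$. No agent decides without control, so $\mathrm{OPT}\ge1$. Hence $\Lambda\le(2+\ln n)\,\mathbb E\,\mathrm{OPT}$. ∎

### E. Proof of Theorem 3

Take a Min-UnCut instance $H$ without isolated vertices. We may assume that $H$ is large and that its optimum $u$ is at least one. Replace each edge by a path of length three, obtaining a graph $H'$ on $k$ vertices.

An optimal coloring of $H$ extends to an independent set of $H'$ whose complement spans $u$ edges. Conversely, an independent set $I'$ of $H'$ colors $H$ with at most $e_{H'}(V(H')\setminus I')$ monochromatic edges.

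Let $m=k^6$. Form $G$ by replacing each vertex of $H'$ with a block of $m$ nonadjacent vertices, and each edge with a complete bipartite graph. Then $\varphi\le m^2u$.

Each step of a random walk on $G$ lands uniformly within its block. Given the sequence of blocks, the first $t$ steps land on distinct vertices with probability at most $\exp(-t(t/k-1)/(2m))$. So the first repetition occurs after $O(\sqrt{km})$ steps in expectation. Each step hits a given vertex with probability at most $1/m$. Therefore

$$p_v=O\big(\sqrt{k/m}\big),\qquad\tau=O\big(k^{5/2}m^{3/2}\big)=O\big(m^{23/12}\big).$$

Lemma 2 gives $\mathbb E\,\mathrm{OPT}_{\rm vol}+n\le3m^2u$ for large $k$.

Consider a block of degree $d$ in $H'$ and an integer $1\le j\le d$. The number of its agents with $\theta_v>(d-j)m$ is binomial with mean $mj/d\ge k^5$. By Chernoff's bound, with probability $1-o(1)$ all these numbers are at least half their means.

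On this event, let $X$ be any complete set, and let $I'$ consist of the blocks that meet its outcome. The set $I'$ is independent in $H'$. Suppose that a block outside $I'$ has $j\ge1$ neighboring blocks outside $I'$. Its agents with $\theta_v>(d-j)m$ must all be controlled, and their volume is at least $m^2j/2$. Summing over blocks gives

$$\operatorname{vol}(X)\ge m^2\,e_{H'}\big(V(H')\setminus I'\big).$$

Sample the thresholds and run the assumed algorithm. By Markov's inequality, $\operatorname{vol}(X)\le9Am^2u$ with probability at least $2/3$. Running the dynamics recovers $I'$. With probability $2/3-o(1)$, the resulting coloring of $H$ has at most $9Au$ monochromatic edges. ∎
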